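# Where the cones meet: Sharp rates for copunctal point estimation from noiseless comparisons and uniform-noise sliders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the color perception model of Chen, Xu, Wang and Pananjady (2024), the major axes of a user's discrimination ellipses meet at a copunctal point, which is estimated by intersecting one error cone per reference color. We determine how accurately this point can be found under the three response models that they simulate. There are $N$ reference colors, with $N$ large, and $M\ge3$ random queries at each. We assume that the ellipses have unknown and unrelated eigenvalues in a compact range that excludes circles and degenerate ellipses. We also assume that the references are well spread and separated from a disc known to contain the point.

For perceptual adjustment queries (PAQs) with uniform noise of known half-width $\sigma\le3/4$, the minimax error is of order $\sigma/(M\sqrt N)$. The earlier guarantee was of order $\sigma/\sqrt M$. Feasibility alone cannot certify the optimal rate: any simultaneously valid regions, each built from one reference, have an intersection of worst-case diameter at least of order $\sigma/(M(N\log N)^{1/3})$. An analytic center of the intersection is nevertheless minimax optimal. For noiseless Gaussian paired comparisons the same rates hold without the factor $\sigma$. Noiseless Gaussian triplets have minimax rate $1/(M\sqrt N\log N)$. At fixed $\sigma$, this is faster in $N$ than the rate of even adaptive PAQs, which we show is $\sigma/(M\sqrt{N\log N})$ when $M\ge5$.

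## 1. Introduction

A person cannot distinguish a given reference color from the colors in a small ellipse around it. Chen et al. (2024) propose that the major axes of these ellipses all pass through a single point that is specific to the person. They locate this *copunctal point* by estimating each ellipse, surrounding its axis with an error cone, and returning any point that lies in all the cones. With $M$ slider responses (PAQs) per reference and noise level $\sigma$, their error bound is of order $\sigma/\sqrt M$. Its prefactor is determined by the best pair of references.

Their simulations raise two questions. First, the error levels off as the number $N$ of references grows. How much information do additional references carry, and how much of it does an intersection of cones retain? Second, PAQs with uniform noise outperform noiseless paired comparisons and noiseless triplets. Is this a difference in rates?

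We answer both questions for the response models used in those simulations. The table below holds under Assumption 2.1 for large $N$, with $M\ge3$ in the first three rows and $M\ge5$ in the last. Every entry has matching upper and lower bounds, including the logarithms.

| Query type | Smallest diameter of an intersection of valid cones | Minimax error |
|---|---|---|
| Random PAQs, uniform noise | $\dfrac{\sigma}{M(N\log N)^{1/3}}$ | $\dfrac{\sigma}{M\sqrt N}$ |
| Noiseless Gaussian pairs | $\dfrac{1}{M(N\log N)^{1/3}}$ | $\dfrac{1}{M\sqrt N}$ |
| Noiseless Gaussian triplets | $\dfrac{1}{M\sqrt{N\log N}}$ | $\dfrac{1}{M\sqrt N\,\log N}$ |
| Adaptive PAQs, uniform noise | not considered | $\dfrac{\sigma}{M\sqrt{N\log N}}$ |

The rates reflect the number $k$ of nuisance parameters at each reference. For PAQs and pairs these are the two eigenvalues, so $k=2$. Triplets do not depend on the size of the ellipse, so $k=1$.

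The boundary of a cone comes close to the true axis only when $k+1$ responses are nearly tight at once. Of these, $k$ pin down the nuisance parameters and one more restricts the angle. The intersection is governed by the few references where this coincidence occurs. An analytic center uses every reference, and the mirror symmetry of an ellipse cancels the effect of the unknown eigenvalues.

### 1.1. Our contributions and organization

We express all three query types as random intervals for a quadratic form (Section 2). We then give one estimator for all of them and bound its error (Section 3). Section 4 contains the lower bounds for arbitrary estimators and for intersections of valid regions, together with the sharp rate for adaptive PAQs. Section 5 relates the results to the experiments of Chen et al. Complete proofs are in the appendices.

### 1.2. Related work

The model and the idea of intersecting error cones are due to Chen et al. (2024). PAQs were introduced by Xu et al. (2024). For certain models of fixed dimension, Jourdan et al. (2025) show that noiseless preferences give error of order $1/n$ up to logarithms, and that any parameter consistent with the responses achieves it. In our problem the number of nuisance parameters grows with $N$, as in Neyman & Scott (1948), and consistency with the responses no longer suffices.

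Rates of the form $(n\log n)^{-1/2}$ are classical for densities that vanish linearly at an endpoint (Woodroofe, 1972; Akahira, 1975). Akahira & Takeuchi (1985) study a parameter shared by several uniform samples. Analytic centers have been used as estimators in bounded-error regression (Bai et al., 1999), with asymptotics given by Knight (2010). We apply this idea after projecting out each reference's nuisance parameters. Our treatment of interleaved adaptive queries adapts to Hellinger affinity an idea that Lyu (2022) used for concurrent composition in differential privacy.

### 1.3. Notation and definitions

We identify $\mathbb R^2$ with $\mathbb C$ and write $u\times v=u_1v_2-u_2v_1$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Positive constants $c,C,N_0$ may change between occurrences and depend only on $r_0,R_0,\kappa,\Lambda$ from Assumption 2.1. In particular, they do not depend on $M$, $N$ or $\sigma$. A subscript $\varepsilon$ allows dependence on a failure probability $\varepsilon$. We write $A\asymp B$ when $cB\le A\le CB$.

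## 2. Forward model and problem formulation

### 2.1. A model for color perception

Fix distinct reference colors $z_1,\dots,z_N$. The copunctal point $w^\star$ lies in a known closed disc $W$ with center $w_0$ and radius $r_0$. For $w\in W$, let $\theta_n(w)$ be a continuous branch of $\arg(w-z_n)$, and let $u_n(w)=e^{i\theta_n(w)}$.

The metric $\Sigma_n$ at $z_n$ has eigenvalues $\lambda_1^{(n)}>\lambda_2^{(n)}$. Its eigenvector for $\lambda_2^{(n)}$, which is the major axis of the ellipse, is $u_n(w^\star)$.

**Assumption 2.1.**

(a) For every $n$, we have $2r_0\le|z_n-w_0|\le R_0$.

(b) For every $w\in W$, we have $\frac1N\sum_n u_n(w)u_n(w)^\top\succeq\kappa\,\mathrm{Id}$, where $\kappa>0$.

(c) Each pair $(\lambda_1^{(n)},\lambda_2^{(n)})$ belongs to a compact set $\Lambda\subset\{\lambda_1>\lambda_2>0\}$ with nonempty interior.

A *user* is a choice of $w^\star\in W$ and of $N$ eigenvalue pairs in $\Lambda$.

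### 2.2. Responses as random intervals

For a metric with major axis at angle $\theta$, put
$$\tau=\frac{\lambda_1+\lambda_2}{2},\qquad \rho=\frac{\lambda_1-\lambda_2}{2},\qquad p=p_1+ip_2=\rho e^{2i\theta}.$$
The pair $(\tau,p)$ is a system of linear coordinates on symmetric matrices, and
$$a^\top\Sigma a=\tau|a|^2-\operatorname{Re}(\bar p a^2)=|a|^2q(2\arg a),\qquad q(\phi):=\tau-p_1\cos\phi-p_2\sin\phi. \tag{1}$$
Each query type reveals a uniformly distributed angle $\phi$ and a closed interval $J$ containing $q(\phi)$.

**PAQs.** The slider direction $a$ is a uniformly random unit vector, and $\phi=2\arg a$. The response $\gamma$ satisfies $\gamma^2a^\top\Sigma a=1+\eta$, where $\eta$ is independent and uniform on $[-\sigma,\sigma]$. The value $\sigma\in(0,3/4]$ is known. Thus $J=[(1-\sigma)/\gamma^2,(1+\sigma)/\gamma^2]$.

**Pairs.** For a standard Gaussian vector $a$, the user reports whether $a^\top\Sigma a>1$. With $\phi=2\arg a$, the interval $J$ is a half-line whose endpoint $|a|^{-2}$ is independent of $\phi$.

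**Triplets.** For independent standard Gaussian vectors $a_1,a_2$, the user reports which has the smaller value of $a^\top\Sigma a$. The answer does not depend on the scale of $\Sigma$, so for triplets we always normalize $\tau=1$. The angles $\alpha=\arg(a_1-a_2)$ and $\beta=\arg(a_1+a_2)$ are independent and uniform. By (1),
$$\frac{a_1^\top\Sigma a_1-a_2^\top\Sigma a_2}{|a_1-a_2|\,|a_1+a_2|}=q(\alpha+\beta)-\bigl(1-\cos(\alpha-\beta)\bigr).$$
The angles $\alpha\pm\beta$ are again independent and uniform modulo $2\pi$. With $\phi=\alpha+\beta$, the interval $J$ is therefore a half-line whose endpoint is independent of $\phi$ and has the arcsine law on $(0,2)$.

### 2.3. Problem statement

We collect $M$ independent queries of one type at each reference and estimate $w^\star$. Set
$$(k,\nu)=\begin{cases}(2,1/\sigma)&\text{for PAQs},\\(2,1)&\text{for pairs},\\(1,1)&\text{for triplets},\end{cases}\qquad m=M\nu,\qquad I_N=\begin{cases}N&\text{if }k=2,\\ N\log^2N&\text{if }k=1.\end{cases}$$
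The two columns of the table are then
$$\delta_{\rm cone}=\frac1{m(N\log N)^{1/(k+1)}},\qquad \delta_{\rm opt}=\frac1{m\sqrt{I_N}}.$$

## 3. A copunctal point estimator and guarantees

### 3.1. An analytic center estimator

**Step 1: Collecting the consistent metrics.** At reference $n$, let $V_n$ be the polyhedron of all $(\tau,p)$ that satisfy the $M$ observed constraints $q(\phi_j)\in J_j$. For triplets we also impose $\tau=1$. Let $K_n$ be the projection of $V_n$ onto the $p$-plane.

**Step 2: Constructing an exact cone.** If $0\in K_n$, we discard the reference and set $\mathcal C_n=W$. Otherwise, by convexity, the arguments of the points of $K_n$ fill an arc of length at most $\pi$. Halving these angles and taking the closure gives a double cone at $z_n$, of opening at most $\pi/2$, that contains $w^\star$. The disc $W$ subtends an angle of at most $\pi/3$ at $z_n$, so only one half of the double cone meets $W$. We write its intersection with $W$ as
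$$\mathcal C_n=\{w\in W:\ \theta_n^-\le\theta_n(w)\le\theta_n^+\},$$
where $\theta_n^\pm$ are the angles of its two boundary rays.

**Step 3: Centering.** We maximize
$$\Phi(w)=\sum_{n\text{ not discarded}}\Bigl[\log\bigl(\theta_n^+-\theta_n(w)\bigr)+\log\bigl(\theta_n(w)-\theta_n^-\bigr)\Bigr] \tag{2}$$
over $W$, with $\log x=-\infty$ for $x\le0$. This is a problem in two variables, although it need not be concave.

> **Algorithm 1** Analytic center of exact cones
>
> **Input:** the disc $W$, the references, and the observed pairs $(\phi,J)$.
>
> 1. For each $n$, form $V_n$ and its projection $K_n$.
> 2. Discard $n$ if $0\in K_n$. Otherwise compute $\theta_n^-$ and $\theta_n^+$.
> 3. Find a maximizer $\widehat w$ of (2) over $W$.
>
> **Output:** $\widehat w$.

The algorithm has no tuning parameter and uses neither $\Lambda$ nor $\kappa$.

### 3.2. Estimation bounds

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and consider any of the three query types of Section 2.2. Let $\varepsilon\in(0,1)$, $M\ge k+1$ and $N\ge N_\varepsilon$. For every user, with probability at least $1-\varepsilon$,*
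$$|\widehat w-w^\star|\le C_\varepsilon\,\delta_{\rm opt}\qquad\text{and}\qquad\operatorname{diam}\bigcap_n\mathcal C_n\le C_\varepsilon\,\delta_{\rm cone}.$$

The theorem allows $M$ to stay fixed, in which case no individual ellipse is estimated consistently. Its proof rests on a two-sided estimate from Appendix A. For small $mx$, a given boundary ray lies within angle $x$ of the true axis with probability of order $(mx)^{k+1}\log(1/(mx))$.

The smallest of $N$ such angles is of order $\delta_{\rm cone}$. The curvature of $\Phi$ is instead governed by the sum of their inverse squares. The inverse square has a finite mean when $k=2$. When $k=1$, its truncated mean grows like a squared logarithm, which produces the triplet rate.

## 4. Limits of copunctal point estimation

### 4.1. Lower bounds for random queries

The first bound shows that Algorithm 1 is optimal up to a constant factor.

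**Theorem 4.1.** *Suppose Assumption 2.1 holds, $M\ge1$ and $N\ge N_0$. For each query type of Section 2.2 and every estimator $\widetilde w$, there is a user for whom*
$$\mathbb P\bigl(|\widetilde w-w^\star|\ge c\,\delta_{\rm opt}\bigr)\ge1/3.$$

The second bound concerns the strategy of intersecting regions.

**Theorem 4.2.** *In the setting of Theorem 4.1, let $\mathcal R_n\subseteq W$ be any region computed from the data at reference $n$ alone. Suppose that $\mathbb P(w^\star\in\bigcap_n\mathcal R_n)\ge0.9$ for every user. Then there is a user for whom, with probability at least $1/2$, the set $\bigcap_n\mathcal R_n$ contains both $w^\star$ and a point at distance $c\,\delta_{\rm cone}$ from $w^\star$.*

The regions need not be cones, and they may come from any metric estimator and any perturbation inequality. Thus no refinement of these ingredients makes an arbitrary feasible point optimal. For PAQs and pairs, the loss is of order $N^{1/6}/(\log N)^{1/3}$. The theorem does not restrict rules that select a particular feasible point, such as Algorithm 1.

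### 4.2. Adaptive perceptual adjustment queries

An *adaptive PAQ protocol* chooses each reference and slider direction using all earlier responses and independent randomness. It may visit the $N$ references in any order and return to them, but it asks at most $M$ queries at each. The noise is as in Section 2.2.

**Theorem 4.3.** *Suppose Assumption 2.1 holds, and put $\delta_{\rm ad}=\sigma/(M\sqrt{N\log N})$.*

*(a) If $M\ge1$ and $N\ge N_0$, then for every adaptive PAQ protocol and estimator there is a user for whom the error is at least $c\,\delta_{\rm ad}$ with probability at least $1/3$.*

*(b) If $\varepsilon\in(0,1)$, $M\ge5$ and $N\ge N_\varepsilon$, then some adaptive PAQ protocol, which may use the constants in Assumption 2.1, has error at most $C_\varepsilon\delta_{\rm ad}$ with probability at least $1-\varepsilon$ for every user.*

Adaptivity therefore improves on random slider directions by a factor of order $\sqrt{\log N}$.

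## 5. Implications for experiments

We ran no new experiments. The following consequences concern the simulations of Chen et al. (2024).

**Choice of query type.** Uniform-noise PAQs and noiseless pairs have the same dependence on $M$ and $N$. The ratio of the PAQ rate to the triplet rate is $\sigma\log N$, or $\sigma\sqrt{\log N}$ with adaptivity. At every fixed $\sigma>0$, random noiseless triplets therefore eventually have smaller minimax error than every PAQ protocol. This is compatible with the advantage reported for PAQs at $N=25$, where the noise level, the constants and the choice of estimator all matter.

**Number of reference colors.** The minimax error does not level off as $N$ grows with $M$ fixed. If instead the total number $NM$ of queries is fixed, the minimax error for random PAQs and pairs *increases* like $\sqrt N$ over the range covered by our theorems. Each additional reference brings new eigenvalues that the responses must constrain.

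**Scope.** Our PAQ rates use the sharp edges of the uniform noise law, whereas the bound of Chen et al. covers general bounded noise. We do not track the dependence on the eigenvalue gap. We also require a separation between the references and $W$, which their simulations do not impose.

## A. The geometry of one cone

Fix a reference and omit its index. For a query with interval $J$, define the *slacks* at the true metric by
$$s^-=q(\phi)-\inf J,\qquad s^+=\sup J-q(\phi),\qquad s=s^-\wedge s^+.$$
For all three query types,
$$\mathbb P(s\le x\mid\phi)\le C\nu x\quad\text{for all }x>0, \tag{3}$$
$$\mathbb P(s^\pm\le x\mid\phi)\ge c\nu x\quad\text{for }0<\nu x\le c. \tag{4}$$
For PAQs, this follows from $s^\pm=q(\phi)(\sigma\mp\eta)/(1+\eta)$ and $q(\phi)/(1+\eta)\asymp1$. For comparisons, the endpoint of $J$ has a positive continuous density on a neighborhood of the compact range of possible values of $q$.

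Define the increasing function
$$f(x)=x^{k+1}\log(e+1/x).$$
It satisfies $f(\lambda x)\le\lambda^3f(x)$ for $\lambda\ge1$.

Let $d_0$ be half the smallest value of $\rho$ allowed by $\Lambda$, after normalization in the case of triplets. Among the points $(\tau',p')\in V$ within distance $d_0$ of the truth, let $X$ be the largest counterclockwise angle from $p$ to $p'$.

**Lemma A.1.** *For all $x>0$, we have $\mathbb P(X\le x)\le Cf(mx)$. The same holds for clockwise angles. Of the two slack bounds, only (3) is needed.*

*Proof.* We may assume that $mx$ is below a small constant, since otherwise the bound is trivial. Rotate so that $p=\rho$. Label the queries so that $s_1\le s_2\le\cdots$, with $s_j=\infty$ for $j>M$.

We try two perturbations $q+g_0$ and $q+g_1$, each of which raises $p_2$ to $x$. For $k=1$, take
$$g_0(\phi)=-x\sin\phi,\qquad g_1(\phi)=-x\,\frac{\sin(\phi-\phi_1)}{\cos\phi_1},\qquad\omega=|\cos\phi_1|.$$
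Both preserve $\tau=1$. For $k=2$, put $\mu=(\phi_1+\phi_2)/2$ and take
$$g_0(\phi)=-x(\sin\phi-\sin\phi_1),\qquad g_1(\phi)=x\,\frac{\cos(\phi_1-\mu)-\cos(\phi-\mu)}{\sin\mu},\qquad\omega=|\sin\mu|.$$
If $M<k$, only $g_0$ is needed.

In both cases, $g_0$ vanishes at the first $k-1$ query angles, and its supremum norm and coefficient norm are at most $2x$. The function $g_1$ vanishes at the first $k$ query angles, and its two norms are at most $2x/\omega$. Hence one of the perturbations lies in $V$ and within distance $d_0$ of the truth, giving $X\ge cx$, unless
$$s_k<2x\qquad\text{and}\qquad s_{k+1}\wedge d_0<2x/\omega.$$

Take a union bound over the identities of the first $k$ queries. By (3) and $m\ge1$, the last event has probability at most
$$M^k(C\nu x)^k\;\mathbb E\bigl[1\wedge Cmx/\omega\bigr],$$
where $\omega$ is now computed from $k$ independent uniform angles. Since $\mathbb P(\omega\le y)\le y$, the expectation is at most $Cmx\log(e+1/(mx))$. Rescaling $x$ proves the claim, and reflection gives the clockwise case. ∎

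Define the *margins* of the cone by
$$E^+=\theta^+-\theta(w^\star),\qquad E^-=\theta(w^\star)-\theta^-,$$
with $E^\pm=\infty$ for a discarded reference.

**Lemma A.2.** *The pairs $(E^+,E^-)$ and $(E^-,E^+)$ have the same law, and $\mathbb P(E^\pm\le x)\le Cf(mx)$ for all $x>0$. If $M\ge k+1$ and $mx\le c$, then also $\mathbb P(E^\pm\le x)\ge cf(mx)$.*

*Proof.* Rotate so that $p=\rho$. The conditional law of $J$ depends on $\phi$ only through $q(\phi)$, which is even. Replacing every $\phi_j$ by $-\phi_j$ therefore preserves the law of the data. It reflects $K$ and exchanges the margins. The upper bound follows from Lemma A.1, because $E^+\ge X/2$.

For the lower bound, put $\ell=c_0/m$ for a small constant $c_0$, and let $x\le\ell/8$. Write $\chi_j=\cos\phi_j$. Choose $k+1$ distinct queries, called $0,1,2$ if $k=2$ and $1,2$ if $k=1$. In the latter case set $\chi_0=0$. Consider the event that all of the following hold:

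- If $k=2$, then $\sin\phi_0<0$, $|\chi_0|\le1/4$ and $s_0^+\le x$.
- We have $\sin\phi_1>0$, $r:=\chi_1-\chi_0\in(0,1/4]$ and $s_1^-\le x$.
- We have $\sin\phi_2>0$, $\chi_2\le-1/2$ and $s_2^-\le(x/r)\wedge\ell$.
- Every other query has slack greater than $\ell$.

On this event, take any $(\tau+h_0,\rho+h_1,h_2)\in V$ with $h_2\ge0$. Query $0$ gives $h_0\le\chi_0h_1+x$. This also holds when $k=1$, since then $h_0=\chi_0=0$. Substituting into the lower constraints from queries $1$ and $2$ gives
$$rh_1+h_2\sin\phi_1\le2x,\qquad(\chi_2-\chi_0)h_1\le s_2^-+x.$$

Since $\chi_2-\chi_0\le-1/4$, the second inequality yields $-h_1\le8\bigl((x/r)\wedge\ell\bigr)$. For small $c_0$, this implies $\rho+h_1\ge\rho/2$, so in particular $0\notin K$. Since $\sin\phi_1\ge\sqrt3/2$, the first inequality yields $h_2\le12x$. Thus $E^+\le Cx$.

By (3) and (4), the event has probability at least
$$c(\nu x)^k\,(1-C\nu\ell)^M\int_0^{1/4}\nu\bigl((x/r)\wedge\ell\bigr)\,dr\ \ge\ c(\nu x)^{k+1}\log\frac{\ell}{4x}.$$
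There are at least $cM^{k+1}$ ordered choices of the queries. At most $(k+1)!$ of the corresponding events occur together, because the chosen queries are exactly those with slack at most $\ell$. Summing over the choices and rescaling $x$ completes the proof. ∎

## B. Proof of Theorem 3.1

Write $u_n=u_n(w^\star)$, $\Delta_n(w)=\theta_n(w)-\theta_n(w^\star)$ and $R=R_0+r_0$. If $w=w^\star+De\in W$ with $D>0$ and $|e|=1$, then $|\Delta_n(w)|\le\pi/3$ and $\sin\Delta_n(w)=D(u_n\times e)/|w-z_n|$. Hence $\Delta_n(w)$ has the sign of $u_n\times e$, and
$$|\Delta_n(w)|\ge D\,|u_n\times e|/R. \tag{5}$$
Throughout the proof, we take $N_\varepsilon$ and the constants depending on $\varepsilon$ large enough that the exceptional events have total probability at most $\varepsilon$.

**Expansion of the objective.** By Lemma A.2, the margins are almost surely positive. Put $\xi_n=1/E_n^--1/E_n^+$ and $h(x)=x\wedge x^2$. The inequality $\log(1+x)\le x-h(|x|)/4$ gives
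$$\Phi(w)-\Phi(w^\star)\le\sum_n\xi_n\Delta_n(w)-\frac14\sum_nh\bigl(|\Delta_n(w)|/E_n^+\bigr). \tag{6}$$
For $N^{1/8}\le T\le N$, Lemma A.2 also gives
$$\mathbb E\Bigl(\frac1{E_n^\pm}\wedge mT\Bigr)^2=2m^2\int_0^Ty\,\mathbb P\Bigl(E_n^\pm<\frac1{my}\Bigr)dy\asymp\frac{m^2I_N}{N}. \tag{7}$$
Indeed, the integrand is at most $y$, and it is of order $y^{-k}\log y$ once $y$ exceeds a constant.

**The linear term.** All margins exceed $1/(mN)$ except with probability $CNf(1/N)=o(1)$. By (7) with $T=N$ and Markov's inequality, $\sum_n\xi_n^2\le C_\varepsilon m^2I_N$ outside an exceptional event.

The $\xi_n$ are independent, and they are symmetric by Lemma A.2. Given their absolute values, their signs are therefore independent and fair. The function
$$G(w)=\sum_n\frac{\xi_n}{w-z_n}$$
is holomorphic for $|w-w_0|<2r_0$. At each point of the circle $|w-w_0|=3r_0/2$, its conditional second moment is at most $C\sum_n\xi_n^2$.

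Cauchy's integral formula bounds $\sup_W|G|$ by three times the average of $|G|$ over this circle. By Markov's inequality, $\sup_W|G|\le A_\varepsilon m\sqrt{I_N}$ outside a further exceptional event, for some constant $A_\varepsilon$. Consequently, for all $w\in W$,
$$\sum_n\xi_n\Delta_n(w)=\operatorname{Im}\int_{w^\star}^wG\ \le\ A_\varepsilon m\sqrt{I_N}\,|w-w^\star|. \tag{8}$$

**The curvature term.** Let $Y_n=\bigl((1/E_n^+)\wedge mN^{1/8}\bigr)^2$ and $S=\sum_nY_nu_nu_n^\top$. By (7) and Assumption 2.1(b), $\mathbb ES\succeq cm^2I_N\,\mathrm{Id}$. Independence gives $\mathbb E\|S-\mathbb ES\|_F^2\le m^4N^{3/2}$. Hence $S\succeq cm^2I_N\,\mathrm{Id}$, with a smaller $c$, except with probability $CN^{-1/2}$.

Fix a constant $B$, and take $N$ so large that $B\delta_{\rm opt}mN^{1/8}\le R$. Let $w=w^\star+De\in W$ with $D\ge B\delta_{\rm opt}$. Both $h(x)$ and $h(x)/x$ are nondecreasing, so (5) gives
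$$h\Bigl(\frac{|\Delta_n(w)|}{E_n^+}\Bigr)\ge\frac{D}{B\delta_{\rm opt}}\,h\Bigl(\frac{B\delta_{\rm opt}|u_n\times e|\sqrt{Y_n}}R\Bigr)=\frac{DB\delta_{\rm opt}}{R^2}\,Y_n(u_n\times e)^2.$$
The sum over $n$ is at least $cBm\sqrt{I_N}\,D$. For $B>4A_\varepsilon/c$, inequalities (6) and (8) show that $\Phi(w)<\Phi(w^\star)$. Therefore $|\widehat w-w^\star|\le B\delta_{\rm opt}$.

**The diameter.** Put $b=\sqrt{\kappa/2}$. By Assumption 2.1(b), for each unit vector $e$ at least $\kappa N/2$ indices satisfy $|u_n\times e|\ge b$. For each such index, select $E_n^+$ if $u_n\times e>0$ and $E_n^-$ otherwise. For a constant $B'$ and large $N$, Lemma A.2 bounds the probability that all selected margins exceed $B'\delta_{\rm cone}$ by
$$\exp\bigl(-cNf(B'm\delta_{\rm cone})\bigr)\le\exp\bigl(-c(B')^{k+1}\bigr).$$

Take a union bound over a $b/2$-net of the unit circle, with $B'$ large. Now let $w^\star+De'$ lie in every cone, and let $e$ be the net point nearest to $e'$. For the indices selected for $e$, the quantity $u_n\times e'$ has the same sign as $u_n\times e$ and has magnitude at least $b/2$. By (5), $Db/(2R)\le B'\delta_{\rm cone}$. ∎

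## C. Proofs of Theorems 4.1 and 4.2

### C.1. Two mixtures of users

For comparisons, the likelihood at one reference is the indicator that $(\tau,p)\in V$, relative to a measure that does not depend on the metric. We obtain the same form for PAQs by giving the estimator extra information.

With each PAQ, reveal a variable $U$ that is uniform on $[0,q(\phi)]$ and conditionally independent of the noise. Given $\phi$, the pair $(\gamma^2,U)$ has density
$$\frac1{2\sigma}\,\mathbf 1\Bigl\{U\vee\frac{1-\sigma}{\gamma^2}\le q(\phi)\le\frac{1+\sigma}{\gamma^2}\Bigr\}$$
on $(0,\infty)^2$. In the lower bounds, $J$ and $V$ refer to these shortened intervals. Inequality (3) still holds, and so does Lemma A.1.

Take two points $w,w'\in W$ at distance $D$, where $\zeta:=mD$ is below a small constant. At a given reference, rotate so that $\theta_n(w)=0$. On $\{p_1>0\}$, use the coordinates
$$v=\Bigl(\frac\tau{p_1},\frac1{p_1}\Bigr),\qquad y=\frac{p_2}{p_1},\qquad\text{so that}\qquad q(\phi)=\frac{v_1-\cos\phi-y\sin\phi}{v_2}. \tag{9}$$
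For triplets $v_1=v_2$, so in every case we regard $v$ as a point of $\mathbb R^k$. Multiplying the constraints by $v_2>0$ shows that $V$ is convex in these coordinates too. The points $w$ and $w'$ correspond to $y=0$ and $y=t$, where $|t|\le CD$.

Since $\Lambda$ has nonempty interior, there is a fixed closed ball $\mathcal B\subset\mathbb R^k$ such that $(v,y)$ represents an allowed metric for all $v\in\mathcal B$ and $|y|\le c$. Let $d(v)$ be the distance from $v\in\mathcal B$ to the boundary of $\mathcal B$. Draw $v$ from the density $\pi(v)\propto d(v)^3$ on $\mathcal B$, independently at each reference.

Let $P=\bigotimes_nP_n$ and $Q=\bigotimes_nQ_n$ be the resulting laws of the data under $w$ and $w'$. Then $P_n$ and $Q_n$ have densities $L(0)$ and $L(t)$, where
$$L(y)=\int_{\mathcal B}\pi(v)\,\mathbf 1\{(v,y)\in V\}\,dv.$$

**Lemma C.1.** *Let $Z=(1-L(t)/L(0))_+$ and $Z'=(1-L(0)/L(t))_+$. For $0<x<1$, both $P_n(Z>x)$ and $Q_n(Z'>x)$ are at most $Cf(\zeta/x)$.*

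*Proof.* We treat $Z$ with $t>0$. The case $t=0$ is trivial, and the other cases follow by the same argument with the direction or the two slices exchanged.

Suppose $(v',y')\in V$ with $v'\in\mathcal B$ and $y'>t$. Put $\alpha=t/y'$. By convexity, the map $v\mapsto(1-\alpha)v+\alpha v'$ preserves $\mathcal B$ and sends the slice of $V$ at $0$ into the slice at $t$. Its Jacobian is $(1-\alpha)^k$. Since $d$ is concave and nonnegative on $\mathcal B$, the map multiplies $\pi$ by at least $(1-\alpha)^3$. Thus $L(t)\ge(1-\alpha)^5L(0)$, and
$$Z\le5t/y'. \tag{10}$$
This also holds when $0<y'\le t$, because $Z\le1$.

Condition on the true value of $v$. The point that defines $X$ in Lemma A.1 has $y\ge X$, and it lies within distance $C$ of the truth in the coordinates (9). Moving a fraction $c\,d(v)$ of the way from the truth to this point keeps the first coordinate in $\mathcal B$. So (10) applies with $y'\ge c\,d(v)X$. By Lemma A.1,
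$$P_n(Z>x)\le C\,\mathbb E f\Bigl(\frac{C\zeta}{x\,d(v)}\Bigr)\le Cf(\zeta/x)\,\mathbb E\,d(v)^{-3}.$$
The last expectation is a finite constant by the choice of $\pi$. ∎

### C.2. Proof of Theorem 4.1

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use three standard facts (Tsybakov, 2009, Chapter 2): $H^2$ is subadditive over products, total variation is at most $H$, and the two error probabilities of any test sum to at least $1-\mathrm{TV}$.

The inequality $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a\vee b)$ gives
$$H^2(P_n,Q_n)\le\mathbb E_{P_n}Z^2+\mathbb E_{Q_n}Z'^2. \tag{11}$$
By Lemma C.1, the right side is at most
$$2\zeta^2+C\int_\zeta^1xf(\zeta/x)\,dx=2\zeta^2+C\zeta^2\int_1^{1/\zeta}y^{-k}\log(e+y)\,dy.$$
This is at most $C\zeta^2$ if $k=2$, and at most $C\zeta^2\log^2(1/\zeta)$ if $k=1$.

Taking $\zeta=c/\sqrt{I_N}$ with $c$ small gives $H(P,Q)\le1/3$. Under one of the two mixtures, any estimator then has error at least $D/2$ with probability at least $1/3$. The same is true for some user in that mixture, and $D=c\,\delta_{\rm opt}$. ∎

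### C.3. Proof of Theorem 4.2

Let $\alpha_n=Q_n(w'\notin\mathcal R_n)$. Averaging the coverage assumption over the prior and using independence gives $\prod_n(1-\alpha_n)\ge0.9$. Hence $\sum_n\alpha_n\le\log(10/9)<0.11$.

On $\{Z\le1/2\}$ we have $L(0)\le2L(t)$. Lemma C.1 therefore gives
$$P_n(w'\notin\mathcal R_n)\le2\alpha_n+Cf(2\zeta).$$
Choose $D=c\,\delta_{\rm cone}$ with $c$ so small that $CNf(2\zeta)\le0.1$. Under $P$, both $w$ and $w'$ lie in every region with probability at least $1-0.1-0.22-0.1>1/2$. The same holds for some user with $w^\star=w$. ∎

## D. Proof of Theorem 4.3

### D.1. The lower bound

Use the extra variables $U$ and the coordinates (9). This time fix $v_1$, and draw only $v_2$ from the density proportional to $d(v_2)^3$ on a suitable interval $\mathcal B$.

**One reference.** Consider any adaptive choice of $M$ directions at a single reference. The mixture likelihood is still a constant multiple of $L(y)$, so (10) and (11) apply.

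For small $x>0$, change $y$ by $\pm x$, and adjust $v_2$ so that $q$ is unchanged at the query with the smallest slack. By (9), both $v_2$ and every value of $q$ change by at most $Cx$. The new point belongs to $V$ unless two slacks are at most $Cx$. Since (3) holds conditionally on the past, this has probability at most $C(mx)^2$. The new $v_2$ belongs to $\mathcal B$ unless $d(v_2)\le Cx$, which has probability at most $Cx^4\le C(mx)^2$.

By (10), the tails of $Z$ and $Z'$ at $x$ are now at most $C(\zeta/x)^2$. By (11), every strategy at one reference satisfies
$$H^2(P_n,Q_n)\le C\zeta^2\log(1/\zeta). \tag{12}$$

**Interleaved references.** For a transcript $\mathsf h$ of $M$ queries at reference $n$, let $A_n(\mathsf h)$ be the geometric mean of its two mixture likelihoods. For shorter transcripts, define recursively
$$A_n(\mathsf h)=\min_\phi\int A_n(\mathsf h,\phi,o)\,do,$$
where $o=(\gamma^2,U)$ ranges over a compact rectangle containing all possible responses.

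Each mixture likelihood is a constant times the prior mass of an interval whose endpoints depend continuously on the transcript. So all the functions $A_n$ are continuous, and minimizers can be chosen measurably. Thus $A_n(\emptyset)$ is the affinity $1-H^2/2$ of a particular strategy at reference $n$. By (12), $A_n(\emptyset)\ge1-C\zeta^2\log(1/\zeta)$.

Now take a full protocol. We may assume that it uses its whole budget, and we condition on its internal randomness. Since the priors are independent, the geometric mean of its two likelihoods is $\prod_nA_n(\mathsf h_n)$, where $\mathsf h_n$ is the part of the transcript at reference $n$.

Integrate out the responses from last to first. Each integration affects one factor, and it gives at least the value of that factor at the shortened transcript. The affinity of the full protocol is therefore at least
$$\prod_nA_n(\emptyset)\ge1-CN\zeta^2\log(1/\zeta).$$
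Take $\zeta=c/\sqrt{N\log N}$ and conclude as in Section C.2. ∎

### D.2. The upper bound

Let $M'=\lfloor M/4\rfloor$. First ask $M-2M'\ge3\vee(M/2)$ random PAQs at each reference, and let $w_1$ be the output of Algorithm 1. By Theorem 3.1, with probability at least $1-\varepsilon/2$ the point $w^\star$ belongs to the convex set
$$W'=\{w\in W:\ |w-w_1|\le N^{-1/3}/m\}.$$
Condition on a first stage for which this holds. We refine $w_1$ by stochastic approximation (Robbins & Monro, 1951). Put
$$x_0=N^{-1/4}/m,\qquad\Gamma=m^2\log N,\qquad\psi(x)=1/(x\vee x_0).$$

**Queries.** At step $i\le T:=\lfloor\kappa N/2\rfloor$, choose $n$ uniformly among the references not yet used in this second stage. Ask $M'$ PAQs in each of the two directions $\theta_n(w_i)\pm\pi/4$.

With $\Delta=\Delta_n(w_i)$, the quadratic form takes the values $q_\pm=\tau\pm\rho\sin2\Delta$ in these directions. So $g=\log(q_+/q_-)$ has the sign of $\Delta$, and $|g|\asymp|\Delta|$. All iterates will lie in $W'$, so $|g|\le x_0/2$ for large $N$.

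The responses confine $g$ to an observed interval $[g-b,\,g+a]$. Each of $a$ and $b$ is distributed as a sum of independent copies of
$$\min_{j\le M'}\log\frac{1+\sigma}{1+\eta_j}\qquad\text{and}\qquad\min_{j\le M'}\log\frac{1+\eta_j}{1-\sigma}.$$
Hence $\mathbb P(a\le x)\le C(mx)^2$ for all $x$, and $\mathbb P(a\le x)\ge c(mx)^2$ for $mx\le c$. For $x\in\{x_0,2x_0\}$, it follows that
$$\mathbb E(a\vee x)^{-2}=\int_x^\infty2y^{-3}\,\mathbb P(a\le y)\,dy\asymp\Gamma. \tag{13}$$
The event $a<x$ contributes at most $Cm^2$ to this expectation. Thus $\mathbb E[a^{-2};\,a\ge2x_0]\ge c\Gamma$ for large $N$.

**The score.** The statistic $S=\psi(b-g)-\psi(a+g)$ is a function of the observed endpoints. Since $a$ and $b$ have the same law,
$$\mathbb ES=\mathbb E[\psi(a-g)-\psi(a+g)],$$
where expectations are conditional on $n$ and the past. The integrand is zero or has the sign of $g$, and it equals $2g/(a^2-g^2)$ when $a\ge2x_0$. Also $\psi(a\pm g)\le2\psi(a)$. Together with (13), these facts give
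$$\Delta\,\mathbb ES\ge c\Gamma\Delta^2,\qquad\mathbb ES^2\le C\Gamma. \tag{14}$$

**The update.** For a constant $B$, let $w_{i+1}$ be the Euclidean projection onto $W'$ of
$$w_i-\frac{B}{i\Gamma}\,S\,\nabla\theta_n(w_i).$$
We have $|\nabla\theta_n|\le C$ on $W$, and
$$\langle\nabla\theta_n(w_i),\,w_i-w^\star\rangle=\frac{|w^\star-z_n|}{|w_i-z_n|}\sin\Delta.$$
The unused references satisfy $\sum u_nu_n^\top\succeq(\kappa N/2)\,\mathrm{Id}$, because at most $\kappa N/2$ terms have been removed. Averaging over $n$ and using (5) and (14), we obtain
$$\mathbb E\bigl[S\,\langle\nabla\theta_n(w_i),w_i-w^\star\rangle\bigm|\text{past}\bigr]\ge c_1\Gamma\,|w_i-w^\star|^2$$
for a constant $c_1>0$.

Take $B=1/c_1$ and put $e_i=\mathbb E|w_i-w^\star|^2$. Projection onto $W'$ does not increase the distance to $w^\star$, so
$$e_{i+1}\le\Bigl(1-\frac2i\Bigr)e_i+\frac{C}{i^2\Gamma}.$$
The case $i=2$ gives $e_3\le C/(4\Gamma)$. Induction then gives $e_i\le C/(i\Gamma)$ for all $i\ge3$. In particular,
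$$e_{T+1}\le\frac{C}{m^2N\log N}=C\delta_{\rm ad}^2.$$
Output $w_{T+1}$ and apply Markov's inequality. ∎
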